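\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\one}{\mathbf{1}}

\title{Decentralized Multi-product Pricing:\\
An Elementary Proof of the Price-of-Anarchy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each product in a portfolio is priced to maximize its own revenue,
total revenue can fall short of the centralized optimum. Chen, Jiang, and
Jasin (2026) proved that the unique Nash equilibrium retains at least a
fraction $4(1-\mu)/(2-\mu)^2$ of that optimum. Their theorem assumes linear
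demand, unrestricted prices, negative own-price effects, and diagonal
dominance of the demand matrix in both rows and columns with parameter
$\mu\in[0,1)$. Cross-price effects may have any signs and need not be
symmetric. We give a shorter, elementary proof under the same assumptions.
A difference of squares, one use of the Cauchy--Schwarz inequality, and the
triangle inequality bound the revenue of any price vector by the revenue of
a one-product monopolist. The constant is read off from that one-product
problem. The proof does not solve the centralized problem and uses no
eigenvalues or matrix inequalities. It also shows exactly when the bound is
attained.
\end{abstract}

\noindent\textbf{Key words:} Price of Anarchy, Decentralized Pricing,
Diagonal Dominance, Elementary Proof

\section{Introduction}\label{sec:intro}

The price of one product affects the demand for others. A central planner
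accounts for these effects when setting all prices together. A product
manager or an independent seller who cares about a single product does not,
and the prices that result form a Nash equilibrium. The share of optimal
revenue that survives at this equilibrium is the \emph{price of anarchy}
(PoA).

For linear demand the worst case is known. Suppose that own-price effects
are negative and that, in every row and every column of the demand matrix,
the absolute cross-price effects sum to at most $\mu<1$ times the magnitude
of the own-price effect. The main theorem of \citet[Theorem~3]{CJJ} states
that
\[
\PoA\;\ge\;f(\mu):=\frac{4(1-\mu)}{(2-\mu)^2}.
\]
The constant is due to \citet{FP}, who treated symmetric gross substitutes.
It is attained by identical products sold at a common price, which is a
problem in one variable. The existing proofs, however, pass through
diagonalization or through inequalities between matrices and their inverses.
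This raises the question that we address:

\begin{center}
\emph{Can a market with signed and asymmetric cross-price effects\\
be compared directly with a one-variable pricing problem?}
\end{center}

We show that it can, and that the comparison proves the theorem in a few
lines.

\subsection{Our Main Results and Contributions}

Unless stated otherwise, demand is linear, prices range over $\R^N$, and the
dominance condition above holds.

\medskip\noindent\textbf{An elementary proof of the worst-case bound.}
Let $R$ be total revenue, $x$ the equilibrium, and $C$ the matrix of
cross-price effects. Measure price vectors in the Euclidean norm weighted by
the own-price sensitivities. For any price vector $p$, put $s=\|x\|$ and
$t=\|p-x\|$. Then $R(x)=s^2$, and the argument is
\[
R(p)\;=\;s^2-t^2+p^\top C(p-x)
\;\le\;(s+t)\bigl(s-(1-\mu)t\bigr)
\;\le\;\frac{(2-\mu)^2}{4(1-\mu)}\,s^2 .
\]
The equality is a difference of squares. The first inequality combines
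Cauchy--Schwarz with $\|p\|\le s+t$, and the second is
$4\alpha\beta\le(\alpha+\beta)^2$. The complete proof, including existence
and uniqueness of $x$, is in Appendices~\ref{app:lemma}--\ref{app:main} and
relies on no earlier result about the game.

\medskip\noindent\textbf{Tightness and the cases of equality.}
Reading off when each step is an equality shows that a market with nonzero
intercepts attains $f(\mu)$ if and only if $x^\top Cx=\mu\|x\|^2$
(Theorem~\ref{thm:equality}). The known tight example satisfies this
condition by inspection.

\medskip\noindent\textbf{The exact formula and nonlinear demand.}
For completeness, we also recover two companion results of \citet{CJJ}: the
exact worst-case ratio of a fixed demand matrix, and the guarantee for
smooth concave demand with a diagonally dominant Jacobian on a nonnegative
price box. Both use their ideas, and neither is needed for the main bound.

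\subsection{Further Related Work}

Three lines of work bear on our proof.

\medskip\noindent\textbf{Efficiency of price competition.}
The closest work is \citet{CJJ}, whose proof is the only earlier one that we
know for signed and asymmetric interactions. As they explain, the
simultaneous diagonalization of \citet{FP} requires symmetry. They expand
revenue around the equilibrium instead. With $H$ the negative of the
symmetric part of the demand matrix and $D$ its diagonal, they complete a
square in the inner product defined by $H$ and find that the revenue gap
equals $\frac14x^\top CH^{-1}C^\top x$. They then prove the matrix inequality
$CH^{-1}C^\top\preceq\frac{\mu^2}{1-\mu}D$ (their Lemma~5). That proof
combines a Cauchy--Schwarz estimate for $C$ and its transpose, an eigenvalue
bound for the normalized symmetric part, and a resulting bound on $H^{-1}$.

We keep two of their ingredients: the expansion around the equilibrium, with
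$R(x)=\|x\|^2$, and the Cauchy--Schwarz estimate, which is the classical test
of \citet{Schur}. Our contribution is to leave the cross term
$p^\top C(p-x)$ in one piece, bound it by the lengths $s$ and $t$, and factor
the result. This removes the symmetrization, the exact gap, and the matrix
inequality from the proof.

\medskip\noindent\textbf{Quadratic games on networks.}
\citet{BKO} bound the price of anarchy of opinion formation by spectral
methods. \citet[Proposition~2]{Golub} uses diagonalization for a quadratic
network game with equal cost coefficients and a symmetric nonnegative
interaction matrix of spectral radius $\rho<1/2$. His ratio of optimal to
equilibrium welfare, $(1-\rho)^2/(1-2\rho)$, equals $1/f(2\rho)$.

\medskip\noindent\textbf{Short proofs of efficiency bounds.}
Comparing an equilibrium with an arbitrary outcome, without computing the
optimum, is a standard strategy. It underlies the geometric proof of
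\citet{CSS} for nonatomic congestion games and the smoothness framework of
\citet{Roughgarden}. We follow this strategy, but use none of their theorems.

\section{Problem Formulation and the Centralized Benchmark}\label{sec:model}

We work in the model of \citet{CJJ}.

\subsection{The Model}

There are $N$ products. At prices $p\in\R^N$, expected demand and total
revenue are
\[
F(p)=a+Bp,\qquad R(p)=\sum_{i=1}^Np_iF_i(p),
\]
where $a\in\R^N$ and $B=(b_{ij})\in\R^{N\times N}$. The centralized benchmark
is $R^*=\sup_{p\in\R^N}R(p)$.

\subsection{Assumptions on the Demand Matrix}

\begin{assumption}[Negative own-price effects]\label{as:own}
For every $i$, $d_i:=-b_{ii}>0$.
\end{assumption}

\begin{assumption}[Two-sided diagonal dominance]\label{as:dom}
There is $\mu\in[0,1)$ such that, for every $i$,
\[
\sum_{j\ne i}|b_{ij}|\le\mu d_i
\qquad\text{and}\qquad
\sum_{j\ne i}|b_{ji}|\le\mu d_i .
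\]
\end{assumption}

Write $B=C-D$, where $D=\mathrm{diag}(d_1,\dots,d_N)$ and $C$ is the
off-diagonal part of $B$. Throughout, we use the weighted Euclidean norm
\[
\|v\|:=\Bigl(\sum_id_iv_i^2\Bigr)^{1/2}.
\]
Dominance enters the analysis only through the following estimate.

\begin{lemma}[Schur's test]\label{lem:schur}
Under Assumptions~\ref{as:own} and~\ref{as:dom},
\begin{equation}\label{eq:schur}
|u^\top Cv|\le\mu\,\|u\|\,\|v\|\qquad\text{for all }u,v\in\R^N .
\end{equation}
\end{lemma}

\section{The Decentralized Pricing Game}\label{sec:game}

\begin{definition}[Pricing game]
Player $i$ chooses $p_i\in\R$ and earns $p_iF_i(p)$. A \emph{Nash
equilibrium} is a price vector at which no player can earn more by changing
only its own price.
\end{definition}

The marginal revenue of player $i$ is $F_i(p)-d_ip_i$. At an equilibrium,
each product therefore sells $d_i$ times its price. The next statement
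records this fact together with Theorem~1 of \citet{CJJ}.

\begin{proposition}[The equilibrium and its revenue]\label{prop:ne}
Under Assumptions~\ref{as:own} and~\ref{as:dom}, the game has exactly one
Nash equilibrium $x$. It is the unique solution of
\begin{equation}\label{eq:ne}
F(x)=Dx,\qquad\text{equivalently}\qquad(2D-C)x=a .
\end{equation}
Its revenue is $R(x)=\|x\|^2$, which is positive if $a\ne0$.
\end{proposition}

\section{Price of Anarchy and Tightness}\label{sec:poa}

\begin{definition}[Price of anarchy]
For $a\ne0$, let $\PoA(a):=R(x)/R^*$. The worst case for a fixed demand
matrix is $\PoA_{\min}(B):=\inf_{a\ne0}\PoA(a)$.
\end{definition}

\subsection{The Worst-case Bound}

We can now state the main theorem.

\begin{theorem}[\citealp{CJJ}, Theorem~3]\label{thm:main}
Under Assumptions~\ref{as:own} and~\ref{as:dom}, for every $a\in\R^N$ and
every $p\in\R^N$,
\[
4(1-\mu)\,R(p)\le(2-\mu)^2\,R(x).
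\]
The supremum $R^*$ is attained, and
\[
\PoA_{\min}(B)\ge f(\mu)=\frac{4(1-\mu)}{(2-\mu)^2}.
\]
\end{theorem}

The proof explains the constant. With $s=\|x\|$ and $q=\|x\|+\|p-x\|$, it
shows that
\[
R(p)\le q\,\bigl[(2-\mu)s-(1-\mu)q\bigr].
\]
The right side is the revenue of a monopolist who charges $q$ for a single
product with demand intercept $(2-\mu)s$ and slope $-(1-\mu)$. That
monopolist earns $s^2=R(x)$ at the price $s$, and earns $s^2/f(\mu)$ at the
best price.

\begin{remark}[What the proof uses]\label{rem:uses}
Proposition~\ref{prop:ne} and Theorem~\ref{thm:main} use
Assumption~\ref{as:dom} only through \eqref{eq:schur}. They remain true with
$\mu$ replaced by any number in $[0,1)$ for which \eqref{eq:schur} holds.
\end{remark}

\subsection{Tightness and the Cases of Equality}

\begin{theorem}[Cases of equality]\label{thm:equality}
Under Assumptions~\ref{as:own} and~\ref{as:dom}, let $a\ne0$. Then
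$\PoA(a)=f(\mu)$ if and only if $x^\top Cx=\mu\|x\|^2$.
\end{theorem}

\begin{example}[Exchangeable products; \citealp{FP}; \citealp{CJJ}]
Let $N\ge2$, $b_{ii}=-1$, $b_{ij}=\mu/(N-1)$ for $i\ne j$, and $a=\one$, the
all-ones vector. Then $D=I$ and $C\one=\mu\one$, so \eqref{eq:ne} gives
$x=\one/(2-\mu)$. Hence $x^\top Cx=\mu\|x\|^2$, and the bound is attained for
every $\mu\in[0,1)$.
\end{example}

\section{The Exact Worst Case for a Fixed Demand Matrix}\label{sec:exact}

\citet[Theorems~2, 3, and~5]{CJJ} also express $\PoA_{\min}(B)$ through
eigenvalues. Theorem~\ref{thm:main} does not depend on these expressions, but
we include them so that every part of their statement is covered. Define
\[
H=-\tfrac12(B+B^\top),\qquad G=2D-C,\qquad
T=D^{-1/2}CD^{-1/2},\qquad S=\tfrac12(T+T^\top),
\]
and let $\sigma$ be the largest singular value of $T$. By \eqref{eq:schur},
$v^\top Hv=\|v\|^2-v^\top Cv\ge(1-\mu)\|v\|^2$. Thus
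$H=D^{1/2}(I-S)D^{1/2}$ is positive definite, and we may set
\[
M=4H^{1/2}G^{-\top}DG^{-1}H^{1/2},\qquad Q=T(I-S)^{-1}T^\top .
\]

\begin{proposition}[Exact formulas]\label{prop:exact}
Under Assumptions~\ref{as:own} and~\ref{as:dom},
$R^*-R(x)=\frac14x^\top CH^{-1}C^\top x$ for every $a\in\R^N$, and
\[
\PoA_{\min}(B)=\lambda_{\min}(M)=\frac{4}{4+\lambda_{\max}(Q)}
\ge f(\sigma)\ge f(\mu).
\]
\end{proposition}

\section{Extension to Concave Demand}\label{sec:nonlinear}

In this section demand may be nonlinear. The players and the planner choose
prices in $\mathcal P=\prod_i[0,\overline p_i]$, where
$0<\overline p_i<\infty$, and we assume that $R^*=\max_{\mathcal P}R$ is
positive.

\begin{assumption}[Concave demand with a dominant Jacobian]\label{as:nl}
Each $F_i$ is continuously differentiable near $\mathcal P$ and concave on
$\mathcal P$. At every $p\in\mathcal P$, the Jacobian $B(p)$ of $F$ satisfies
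Assumptions~\ref{as:own} and~\ref{as:dom} with the same $\mu$.
\end{assumption}

The tangent comparison of \citet{CJJ} reduces this setting to the linear one
and yields the guarantee of their Theorem~6.

\begin{theorem}[Reduction to linear demand]\label{thm:nl}
Under Assumption~\ref{as:nl}, every pure-strategy Nash equilibrium
$x\in\mathcal P$ satisfies
\[
\frac{R(x)}{R^*}\ge\PoA_{\min}\bigl(B(x)\bigr)\ge f(\mu)
\qquad\text{and}\qquad
R^*-R(x)\le\tfrac14x^\top CH^{-1}C^\top x,
\]
where $C$ and $H$ are formed from $B(x)$.
\end{theorem}

\section{Concluding Remarks}

Under linear demand and two-sided diagonal dominance, the guarantee
$4(1-\mu)/(2-\mu)^2$ follows from tracking two lengths: that of the
equilibrium price vector and that of a deviation from it. Signs and asymmetry
need no separate treatment, because the only estimate on cross-price effects
is insensitive to both. What remains is the pricing problem of a one-product
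monopolist.

It would be interesting to see how far this comparison reaches in the
settings that \citet{CJJ} propose for future work, such as capacity
constraints or firms that price several products under asymmetric demand.

\appendix

\section{Proofs for Sections~\ref{sec:model}--\ref{sec:poa}}

\subsection{Proof of Lemma~\ref{lem:schur}}\label{app:lemma}

By the Cauchy--Schwarz inequality over the pairs $i\ne j$,
\[
|u^\top Cv|\le\sum_{i\ne j}|b_{ij}|\,|u_i|\,|v_j|
\le\Bigl(\sum_{i\ne j}|b_{ij}|u_i^2\Bigr)^{1/2}
   \Bigl(\sum_{i\ne j}|b_{ij}|v_j^2\Bigr)^{1/2}.
\]
The row bounds make the first sum on the right at most $\mu\|u\|^2$. The
column bounds make the second at most $\mu\|v\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:ne}}

The payoff of player $i$ is a strictly concave quadratic in $p_i$ with
derivative $F_i(p)-d_ip_i$. Hence the equilibria are exactly the solutions of
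\eqref{eq:ne}. If $(2D-C)v=0$, then $2\|v\|^2=v^\top Cv\le\mu\|v\|^2$, so
$v=0$. The square system \eqref{eq:ne} therefore has exactly one solution.
Finally, $R(x)=x^\top Dx=\|x\|^2$, and $x\ne0$ if $a\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $p=x+v$, $s=\|x\|$, and $t=\|v\|$. By \eqref{eq:ne},
\[
F(p)=F(x)+Bv=D(x-v)+Cv .
\]
Taking the inner product with $p=x+v$ gives a difference of squares:
\begin{equation}\label{eq:identity}
R(p)=s^2-t^2+p^\top Cv .
\end{equation}
By \eqref{eq:schur} and the triangle inequality,
\begin{equation}\label{eq:cross}
p^\top Cv\le\mu\|p\|\,t\le\mu(s+t)\,t ,
\end{equation}
and so
\begin{equation}\label{eq:product}
R(p)\le(s+t)\bigl(s-(1-\mu)t\bigr).
\end{equation}
The numbers $\alpha=(1-\mu)(s+t)$ and $\beta=s-(1-\mu)t$ sum to $(2-\mu)s$.
Therefore
\begin{equation}\label{eq:amgm}
4(1-\mu)R(p)\le4\alpha\beta\le(\alpha+\beta)^2=(2-\mu)^2R(x).
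\end{equation}
By \eqref{eq:product}, the continuous function $R$ tends to $-\infty$ as
$t\to\infty$, so it attains its supremum. For $a\ne0$ we have
$R^*\ge R(x)>0$, and \eqref{eq:amgm} gives $\PoA(a)\ge f(\mu)$. \qed

\subsection{Proof of Theorem~\ref{thm:equality}}

We keep the notation of the preceding proof. Note that $s>0$, and that
$\alpha=\beta$ exactly when $t=\theta s$, where $\theta=\mu/(2-2\mu)$.

Suppose that $x^\top Cx=\mu s^2$, and take $v=\theta x$. Then
\eqref{eq:cross}--\eqref{eq:amgm} are all equalities, so
$\PoA(a)=f(\mu)$.

Conversely, suppose that $\PoA(a)=f(\mu)$. If $\mu=0$, then $C=0$ and the
condition holds. If $\mu>0$, let $p$ attain $R^*$. Then
\eqref{eq:cross}--\eqref{eq:amgm} must all be equalities. In particular
$t=\theta s>0$ and $\|x+v\|=s+t$, which forces $v=\theta x$. Equality in
\eqref{eq:cross} now reads $x^\top Cx=\mu s^2$. \qed

\section{Proofs for Sections~\ref{sec:exact} and~\ref{sec:nonlinear}}

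\subsection{Proof of Proposition~\ref{prop:exact}}

The two eigenvalue formulas are derived as in \citet{CJJ}. Identity
\eqref{eq:identity} can be written as $R(x+v)-R(x)=x^\top Cv-v^\top Hv$. The
right side is largest at $v=\frac12H^{-1}C^\top x$, so
\[
R^*-R(x)=\tfrac14x^\top CH^{-1}C^\top x=\tfrac14z^\top Qz,
\qquad z:=D^{1/2}x .
\]
Also $R(x)=z^\top z$, and $z=D^{1/2}G^{-1}a$ ranges over all nonzero vectors
as $a$ does. Hence $\PoA_{\min}(B)=4/(4+\lambda_{\max}(Q))$.

Next, $R(p)=a^\top p-p^\top Hp$ gives $R^*=\frac14a^\top H^{-1}a$, while
$R(x)=a^\top G^{-\top}DG^{-1}a$. Substituting $a=H^{1/2}y$ yields
$\PoA(a)=y^\top My/y^\top y$, whose minimum is $\lambda_{\min}(M)$.

Finally, $u^\top Cv=(D^{1/2}u)^\top T(D^{1/2}v)$, so $\sigma$ is the least
constant for which \eqref{eq:schur} holds. Thus $\sigma\le\mu$, and
$\PoA_{\min}(B)\ge f(\sigma)$ by Remark~\ref{rem:uses}. The function
$f(r)=1-\bigl(r/(2-r)\bigr)^2$ decreases on $[0,1)$, so
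$f(\sigma)\ge f(\mu)$. \qed

\subsection{Proof of Theorem~\ref{thm:nl}}

Let $B=B(x)=C-D$, and let $g=F(x)-Dx$ be the vector of marginal revenues at
$x$. Since $x_i$ is optimal for player $i$ on an interval,
$g_i(p_i-x_i)\le0$ for all $p_i\in[0,\overline p_i]$. Hence
$g^\top p\le g^\top x$ for all $p\in\mathcal P$. Taking $p=0$ gives
$g^\top x\ge0$.

Consider the linear demand $\widehat F(p)=Dx+B(p-x)$ on $\R^N$, with revenue
$\widehat R$. By \eqref{eq:ne}, its equilibrium is also $x$. Concavity gives
$F(p)\le\widehat F(p)+g$ coordinatewise on $\mathcal P$, with equality at
$x$. Because prices in $\mathcal P$ are nonnegative,
\begin{equation}\label{eq:tangent}
R(p)\le\widehat R(p)+g^\top x\quad(p\in\mathcal P),
\qquad R(x)=\widehat R(x)+g^\top x .
\end{equation}
Put $\gamma=\PoA_{\min}(B)$, which lies in $[f(\mu),1]$ by
Theorem~\ref{thm:main}. Then $\gamma\widehat R(p)\le\widehat R(x)$ for all
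$p$. (If $\widehat F$ has zero intercept, then $x=0$ and
Theorem~\ref{thm:main} gives $\widehat R\le0$.) For $p\in\mathcal P$, it
follows that
\[
\gamma R(p)\le\widehat R(x)+\gamma\,g^\top x\le R(x),
\]
which proves the first claim. By \eqref{eq:tangent}, we also have
$R(p)-R(x)\le\widehat R(p)-\widehat R(x)$. The second claim now follows from
Proposition~\ref{prop:exact} applied to $\widehat F$. \qed

\end{document}
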